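# Homomorphic sensing by maximal rank: a short proof of unique recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homomorphic sensing theorem gives conditions under which, for a generic matrix $A$, every vector $x$ (or every $k$-sparse one) is determined by $TAx$, where $T$ is an unknown member of a finite set of matrices. We prove both versions, under their original hypotheses, by one short linear-algebraic argument. It consists of choosing $A$ so that certain matrices have the largest possible rank, and then perturbing $A$.

## 1. Introduction

The first thing to ask of an inverse problem is whether the data determine the unknown. In linear regression the answer is a statement about rank: $Ax$ determines $x$ exactly when the columns of $A$ are independent. In compressed sensing it is again a statement about rank, now of the column submatrices of $A$.

*Homomorphic sensing* (Tsakiris & Peng, 2019) adds a second unknown. One is given $A\in\mathbb{R}^{m\times n}$, a finite set $\mathcal{T}\subset\mathbb{R}^{r\times m}$ and a vector

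$$y=TAx,\qquad T\in\mathcal{T},\quad x\in\mathbb{R}^n, \tag{1}$$

and must find $x$ without being told $T$. The uniqueness theory of (1) has been developed with algebraic geometry. We show that here, too, arguments about rank are enough.

### 1.1. Examples of homomorphic sensing

Let $\mathcal{S}_{r,m}$ be the set of matrices that select $r$ distinct entries of a vector in $\mathbb{R}^m$ and list them in some order. Taking $\mathcal{T}=\mathcal{S}_{r,m}$ gives *unlabeled sensing*. There, $r\ge 2n$ guarantees uniqueness for a generic $A$, as was proved combinatorially in (Unnikrishnan et al., 2018; Han et al., 2018).

If each selected entry may also change sign, we obtain the set $\mathcal{S}_{r,m}\mathcal{B}_m$ of *unsigned unlabeled sensing* (Lv & Sun, 2018). Here $\mathcal{B}_m$ consists of the diagonal $\pm1$ matrices, and $x$ is sought up to sign. Sets of invertible diagonalizable matrices were studied in (Dokmanić, 2019).

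### 1.2. Contributions of this paper

We give a new proof of Theorems 1 and 2 of (Anonymous, 2020), which treat an arbitrary finite $\mathcal{T}$; see also (Peng et al., 2021; Peng & Tsakiris, 2021). We keep their numbering.

The whole proof is contained in Propositions 1–3. Proposition 1 is a classical fact, which we prove in a few lines. Proposition 2 converts the geometric hypothesis of the theorems into a bound on ranks. Proposition 3 is the main step, and it handles dense vectors, sparse vectors and recovery up to sign together. No result from the sensing literature is used. In §3 we verify the hypotheses for the two unlabeled sensing problems above.

## 2. Theory

### 2.1. Homomorphic sensing

We discuss the vectors, the design matrices and the matrix set in §2.1.1–§2.1.3, and prove recovery in §2.1.4. We write $R(M)$ for the column space of a matrix $M$. For $I\subset\{1,\dots,n\}$, the columns of $A$ and the entries of $x$ indexed by $I$ form $A_I$ and $x_I$.

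#### 2.1.1. Which vectors?

Fix $1\le k\le n$. A vector of $\mathbb{R}^n$ is *$k$-sparse* if it is supported in a set of $k$ indices. For $k=n$ this is no restriction.

**Definition 1** (hsp). *The property $\text{sparse-hsp}(\mathcal{T},A)$ means that, for all $T_1,T_2\in\mathcal{T}$ and all $k$-sparse $x_1,x_2\in\mathbb{R}^n$, the equation*

$$T_1Ax_1=T_2Ax_2 \tag{2}$$

*forces $x_1=x_2$. For $k=n$ it is denoted by $\operatorname{hsp}(\mathcal{T},A)$. A subscript $\pm$ indicates the weaker conclusion $x_1=\pm x_2$.*

#### 2.1.2. Which design matrices?

A property holds for a *generic* $A\in\mathbb{R}^{m\times n}$ if it holds outside a proper algebraic subvariety, or equivalently outside the zero set of some non-zero polynomial in the entries of $A$. By multiplying polynomials, we see that finitely many generic properties hold simultaneously for a generic $A$.

The only generic properties we need say that some rank is maximal. Part (ii) below is due to (Flanders, 1962).

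**Proposition 1.** *Let $A\mapsto M(A)$ be a linear map from $\mathbb{R}^{m\times n}$ to $\mathbb{R}^{p\times q}$, and let $\rho$ be the largest rank that $M(A)$ attains.*

*(i) A generic $A$ satisfies $\operatorname{rank}M(A)=\rho$.*

*(ii) If $\operatorname{rank}M(A)=\rho$ and $M(A)z=0$, then $M(B)z\in R(M(A))$ for every $B\in\mathbb{R}^{m\times n}$.*

*Proof.* Both claims are trivial if $\rho=0$. Otherwise some $\rho\times\rho$ minor of $M(A)$ is a non-zero polynomial in $A$, which gives (i).

For (ii), choose $Q\in\mathbb{R}^{q\times\rho}$ so that the columns of $M(A)Q$ are a basis of $R(M(A))$. Suppose $M(B)z\notin R(M(A))$. Then the matrix

$$\big[\,M(A+tB)Q\quad M(B)z\,\big]$$

has rank $\rho+1$ at $t=0$, and hence at some small $t\neq0$. But $M(B)z=M(A+tB)(z/t)$. So all its columns lie in $R(M(A+tB))$, whose dimension is at most $\rho$, a contradiction. $\square$

#### 2.1.3. Which matrix set?

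For $T_1,T_2\in\mathbb{R}^{r\times m}$, we use the following sets from (Anonymous, 2020):

$$\begin{aligned}
\mathcal{U}_{T_1,T_2}&=\{w\in\mathbb{C}^m:\ T_1w,\,T_2w\text{ are linearly dependent and }T_1w\ne T_2w\},\\
\mathcal{U}^{\pm}_{T_1,T_2}&=\{w\in\mathcal{U}_{T_1,T_2}:\ T_1w\neq -T_2w\}.
\end{aligned}$$

The dimension of such a set is that of its Zariski closure. The theorems have two hypotheses.

**The Rank Constraint**

$$\operatorname{rank}(T)\ge 2k,\quad\forall\,T\in\mathcal{T}. \tag{3}$$

**The Quasi-variety Constraint**

$$\dim(\mathcal{U}_{T_1,T_2})\le m-k,\quad\forall\,T_1,T_2\in\mathcal{T}. \tag{4}$$

We use (4) only through the following consequence.

**The Pencil Constraint**

$$\operatorname{rank}(\lambda T_1-T_2)\ge k,\quad\forall\,T_1,T_2\in\mathcal{T},\ \ \forall\,\lambda\in\mathbb{R}\setminus\{1\}. \tag{5}$$

**Proposition 2.** *Constraints (3) and (4) imply (5). If (4) is assumed only for $\mathcal{U}^\pm_{T_1,T_2}$, the inequality in (5) still holds for all real $\lambda\ne\pm1$.*

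*Proof.* Let $\lambda\neq1$, and let $E\subset\mathbb{C}^m$ be the null space of $\lambda T_1-T_2$. Every $w\in E$ satisfies $T_2w=\lambda T_1w$, so either $T_1w=0$ or $w\in\mathcal{U}_{T_1,T_2}$. Thus $E$ is covered by two varieties of dimension at most $m-k$: the complex null space of $T_1$ and the closure of $\mathcal{U}_{T_1,T_2}$. Hence $\dim E\le m-k$. This is (5), because a real matrix has the same rank over $\mathbb{R}$ and over $\mathbb{C}$. For $\lambda\ne\pm1$ the same argument applies with $\mathcal{U}^\pm_{T_1,T_2}$. $\square$

#### 2.1.4. Recovery guarantees

The main step shows that, for a generic $A$, equation (2) has non-zero solutions only when the pencil $\lambda T_1-T_2$ contains a matrix of small rank.

**Proposition 3.** *Let $T_1,T_2\in\mathbb{R}^{r\times m}$ with $\operatorname{rank}(T_1)\ge2k$. The following holds for a generic $A\in\mathbb{R}^{m\times n}$. If $k$-sparse vectors $x_1,x_2$, not both zero, satisfy (2), then there is a $\lambda\in\mathbb{R}$ with*

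$$x_1=\lambda x_2\qquad\text{and}\qquad\operatorname{rank}(\lambda T_1-T_2)<k.$$

*Proof.* There are finitely many pairs $I,J$ of $k$-element subsets of $\{1,\dots,n\}$. So we may fix one pair and consider only $x_1$ supported in $I$ and $x_2$ supported in $J$. Put

$$M(A)=[\,T_1A_I\ \ -T_2A_J\,]\in\mathbb{R}^{r\times2k},\qquad N_\lambda=\lambda T_1-T_2.$$

A non-zero $2k\times2k$ minor of $T_1$ is the coefficient of $\lambda^{2k}$ in the corresponding minor of $N_\lambda$. Hence $\operatorname{rank}N_\lambda<2k$ for only finitely many $\lambda$. By Proposition 1(i), a generic $A$ therefore satisfies:

- **(a)** $M(A)$ has the largest possible rank;
- **(b)** $N_\lambda A_J$ has full column rank $k$ for every real $\lambda$ with $k\le\operatorname{rank}N_\lambda<2k$.

Take such an $A$ and a solution $(x_1,x_2)\ne(0,0)$ of (2). Stacking $(x_1)_I$ on $(x_2)_J$ gives a non-zero null vector of $M(A)$, so $W:=R(M(A))$ has dimension less than $2k$. By (a) and Proposition 1(ii),

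$$T_1Bx_1-T_2Bx_2\in W,\quad\forall\,B\in\mathbb{R}^{m\times n}. \tag{6}$$

If $x_1$ were not a multiple of $x_2$, we could choose $B$ with $Bx_2=0$ and $Bx_1$ arbitrary. Then (6) would give $R(T_1)\subset W$, contrary to $\operatorname{rank}(T_1)\ge2k$. So $x_1=\lambda x_2$ for some $\lambda\in\mathbb{R}$, and in particular $x_2\neq0$.

Now (6) reads $N_\lambda Bx_2\in W$. Since $Bx_2$ is arbitrary, $\operatorname{rank}N_\lambda<2k$. Equation (2) reads $N_\lambda Ax_2=0$, so $N_\lambda A_J$ does not have full column rank. By (b), we must have $\operatorname{rank}N_\lambda<k$. $\square$

**Theorem 1.** *Let $\mathcal{T}\subset\mathbb{R}^{r\times m}$ be finite, and assume (3) and (4) with $k=n$. Then $\operatorname{hsp}(\mathcal{T},A)$ holds for a generic $A\in\mathbb{R}^{m\times n}$.*

*Proof.* By (3) and the finiteness of $\mathcal{T}$, a generic $A$ satisfies the conclusion of Proposition 3 for all pairs $T_1,T_2\in\mathcal{T}$, equal or not. A solution of (2) then has either $x_1=x_2=0$, or $x_1=\lambda x_2$ with $\operatorname{rank}(\lambda T_1-T_2)<k$. In the second case $\lambda=1$ by Proposition 2. $\square$

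We now compare this argument with earlier ones. The proof in (Tsakiris, 2018), which underlies (Tsakiris & Peng, 2019), assumes a stronger form of (4) involving an auxiliary projection. It reduces the problem to a single endomorphism $\tau$ by taking generic linear sections. It then builds an $n$-dimensional subspace $V$ with $\dim(V+\tau V)=2n$ by a case analysis of Jordan blocks (Lemmas 3–5 there), and returns to the original problem through a flag variety and Chevalley's theorem.

The projection is removed in (Peng & Tsakiris, 2021) by means of filtrations. That proof still uses the Jordan block lemma, linear sections and flag varieties. The manuscript (Anonymous, 2020) defers its argument to a supplement that we have not seen. The proof above needs none of these tools because it never constructs a good $A$. A matrix of maximal rank exists automatically, and maximality alone yields (6).

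Two ideas have clear precedents. First, applying Flanders' lemma at a point of maximal rank to obtain an operator of small rank is the standard method in the theory of locally linearly dependent operators (Brešar & Šemrl, 1999; Meshulam & Šemrl, 2002). In particular, Proposition 1(ii) is a form of Lemma 3.1 of (de Seguins Pazzis, 2013). We know of no earlier use of this method for homomorphic sensing.

Second, the role of large eigenspaces was recognized in (Dokmanić, 2019; Tsakiris & Peng, 2019). Lemma 1 of (Dokmanić, 2019) contains the case of Proposition 3 in which $k=n$, $T_1$ is the identity, and $T_2$ is invertible and diagonalizable. Its proof is a computation in an eigenbasis.

### 2.2. Sparse homomorphic sensing

In (Anonymous, 2020; Peng & Tsakiris, 2021), sparsity calls for a further analysis of arrangements of subspaces, because different supports can overlap. Proposition 3 makes no assumption on $I\cap J$, so no further analysis is needed here.

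**Theorem 2.** *Let $1\le k\le n$, let $\mathcal{T}\subset\mathbb{R}^{r\times m}$ be finite, and assume (3) and (4). Then $\text{sparse-hsp}(\mathcal{T},A)$ holds for a generic $A\in\mathbb{R}^{m\times n}$. The same is true with (5) in place of (4).*

*Proof.* The proof of Theorem 1 did not use $k=n$, and it used (4) only to obtain (5). $\square$

The next statement covers Corollary 1 and Remark 2 of (Anonymous, 2020).

**Corollary 1.** *Let $\mathcal{T}$ be finite and satisfy (3). Suppose that $\dim(\mathcal{U}^\pm_{T_1,T_2})\le m-k$ for all $T_1,T_2\in\mathcal{T}$, or merely that the inequality in (5) holds for all real $\lambda\neq\pm1$. Then a generic $A$ satisfies $\text{sparse-hsp}_\pm(\mathcal{T},A)$, which for $k=n$ is $\operatorname{hsp}_\pm(\mathcal{T},A)$.*

*Proof.* By Proposition 2, the first hypothesis implies the second. The second leaves only $\lambda=\pm1$ in Proposition 3. $\square$

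**Remark 1.** Constraint (5) cannot be weakened. Suppose $\operatorname{rank}(\lambda T_1-T_2)<k$ for some real $\lambda\ne1$. Then, whatever $A$ is, any $k$ columns of $(\lambda T_1-T_2)A$ are dependent. So some $k$-sparse $x\neq0$ satisfies $T_1A(\lambda x)=T_2Ax$. Under (3), therefore, $\text{sparse-hsp}(\mathcal{T},A)$ holds for a generic $A$ if (5) is true, and for no $A$ otherwise.

## 3. Applications

For selection matrices, the pencil constraint can be checked by counting cycles, in the spirit of the counts in (Tsakiris, 2018; Tsakiris & Peng, 2019; Dokmanić, 2019).

**Proposition 4.** *We have $\operatorname{rank}(\lambda T_1-T_2)\ge r/2$ if $T_1,T_2\in\mathcal{S}_{r,m}$ and $\lambda\ne1$, and also if $T_1,T_2\in\mathcal{S}_{r,m}\mathcal{B}_m$ and $\lambda\ne\pm1$.*

*Proof.* Let row $i$ of $T_1$ and of $T_2$ select the coordinates $\sigma_1(i)$ and $\sigma_2(i)$, respectively. Represent row $i$ of $\lambda T_1-T_2$ by an arrow from $\sigma_1(i)$ to $\sigma_2(i)$. As $\sigma_1$ and $\sigma_2$ are injective, the $r$ arrows form vertex-disjoint directed paths and cycles. These involve disjoint sets of columns, so their ranks add.

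The rows along a path are independent, since each has an entry $\pm1$ in a column where all earlier ones vanish. A cycle with $\ell\ge2$ arrows contains a path with $\ell-1\ge\ell/2$ arrows. A loop is a non-zero row, by the assumption on $\lambda$. Thus the rank of each component is at least half its number of arrows. $\square$

All these matrices have rank $r$, so Theorem 2 and Corollary 1 give the following.

**Corollary 2.** *If $2k\le r\le m$, then a generic $A\in\mathbb{R}^{m\times n}$ satisfies $\text{sparse-hsp}(\mathcal{S}_{r,m},A)$ and $\text{sparse-hsp}_\pm(\mathcal{S}_{r,m}\mathcal{B}_m,A)$.*

For $k=n$ this reproves the sufficiency results of (Unnikrishnan et al., 2018; Han et al., 2018; Lv & Sun, 2018). For $k<n$ it reproves their sparse versions from (Peng & Tsakiris, 2021).
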